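# Global error bounds without linear regularity: an exact criterion and its complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Deng proved that, in finite dimensions, a global error bound for a convex inequality system makes its level sets linearly regular, provided that the system is asymptotically additively regular. We determine what the error bound says about the level sets without this hypothesis. Given $N\ge2$ closed convex sets with a common point in a normed space, we characterize when they are the level sets of convex functions, bounded on bounded sets, that satisfy a global error bound. The criterion has $2N-2$ alternating quantifiers. It reduces to linear regularity on certain intersections of convex hulls exactly when $N=2$ or the dimension is at most three. In $\mathbb R^n$ with $n\ge4$ no alternation can be avoided: the collections that satisfy the criterion form a $\mathbf\Pi^0_{2N-1}$-complete set. Semialgebraic sets that satisfy it can be described by semialgebraic functions with a global error bound.

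**Key words.** global error bound – linear regularity – bounded linear regularity – weak sharp minima – asymptotic additive regularity – Borel hierarchy

## 1. Introduction

Consider convex functions $h_1,\dots,h_N$ whose level sets $C_i=\{y\mid h_i(y)\le0\}$ have nonempty intersection $C$. A *global error bound* estimates the distance to $C$ by the residuals $\max\{h_i,0\}$, whereas *linear regularity* estimates it by the distances to the sets $C_i$. For affine functions both hold, by Hoffman's theorem [6]. In general the first property depends on the functions and the second only on the sets. Dual characterizations of each are known [4, 8, 9, 13], as are examples that separate linear regularity from weaker intersection properties [2]. For recent bounds whose constants grow with the norm of the test point, see [10].

This paper concerns the passage from the functions to the sets. Bauschke, Borwein, and Li [1, Theorem 8] derived linear regularity of the level sets from the weak Slater condition and an asymptotic constraint qualification. Burke and Deng [4, Theorem 14] sharpened this in finite dimensions. They showed that a global error bound implies bounded linear regularity, and that it implies linear regularity if the system is *asymptotically additively regular*. That hypothesis prevents large subgradients of different residuals from cancelling. We know of no later result that identifies what remains true without it.

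The strongest possible answer is a description of all collections of sets that arise from systems with a global error bound. We give one for finite-valued functions, which in infinite dimensions are assumed to be bounded on bounded sets. The extended-valued functions also allowed in [4] are not treated.

The underlying observation is that a finite convex function can be very steep at a supporting hyperplane of its level set only if that hyperplane is far from the origin. Section 2 expresses this through the convex hull of a set and a ball.

Section 3 first shows that asymptotic additive regularity cannot be omitted, even for two semialgebraic inequalities in $\mathbb R^3$. We then prove the exact criterion, which holds in every normed space (Theorem 2). For two sets, or in dimension at most three, it becomes a simple property that we call *hull regularity*. For sets in $\mathbb R^n$ without boundary rays or asymptotes it becomes bounded linear regularity.

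Section 4 contains the lower bounds. Hull regularity is insufficient as soon as there are three sets and four dimensions (Theorem 4). Moreover, in $\mathbb R^n$ with $n\ge4$, each additional set raises the Borel complexity of the problem by exactly two levels (Theorem 5). By contrast, linear regularity and bounded linear regularity lie in the second and third levels for every $N$.

## 2. Basic results and notation

Throughout, $X$ is a real normed space with closed unit ball $\mathbb B$, and $\mathbb R^n$ has the Euclidean norm. We write $\mathbb N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. The distance function, indicator function, support function, and normal cone of a closed convex set $D$ are denoted by $\operatorname{dist}(\cdot\mid D)$, $\psi_D$, $\sigma_D$, and $N_D(\cdot)$.

Let $N\ge2$, and let $C_1,\dots,C_N\subset X$ be closed convex sets with nonempty intersection $C$. After a translation, **we always assume that $0\in C$**. For a closed convex set $D\ni0$ and $r\ge0$, put
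$$D^{[r]}=\operatorname{cl}\operatorname{co}(D\cup r\mathbb B).$$
By the separation theorem,
$$y\in D^{[r]}\iff\langle z,y\rangle\le\max\{\sigma_D(z),\,r\|z\|\}\quad\forall z\in X^*.\tag{1}$$
If $D$ is a half-space, then $D^{[r]}$ is a parallel half-space. If $D$ is a solid paraboloid, then $D^{[r]}\setminus D$ is bounded.

**Definition 1.** *The collection $\{C_i\}$ is linearly regular on $\Omega\subset X$ if there is a $\kappa\ge1$ such that*
$$\operatorname{dist}(y\mid C)\le\kappa\max_i\operatorname{dist}(y\mid C_i)\quad\forall y\in\Omega.\tag{2}$$
*It is linearly regular if this holds on $X$, and boundedly linearly regular if it holds on every ball. It is hull regular if it is linearly regular on $\Omega_r=\bigcap_iC_i^{[r]}$ for every $r>0$.*

**Definition 2.** *A description of $\{C_i\}$ is a tuple of convex functions $h_i\colon X\to\mathbb R$, bounded on bounded sets, with $C_i=\{y\mid h_i(y)\le0\}$. It is sharp if there is an $\alpha>0$ such that*
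$$\alpha\operatorname{dist}(y\mid C)\le\sum_{i=1}^N h_i(y)_+\quad\forall y\in X.\tag{3}$$

In $\mathbb R^n$ the boundedness requirement is automatic. None of these properties depends on the choice of origin or changes under an equivalent norm. We recall the following result.

**Theorem 1.** [4, Theorems 2, 4, and 7] *Let $X=\mathbb R^n$. The collection $\{C_i\}$ is linearly regular if and only if there is a constant $\kappa$ such that*
$$\mathbb B\cap N_C(x)\subset\sum_{i=1}^N\big(\kappa\mathbb B\cap N_{C_i}(x)\big)\quad\forall x\in C.\tag{4}$$
*It is boundedly linearly regular if and only if (4) holds with a nondecreasing function $\kappa(\|x\|)$ in place of the constant. The latter is the case whenever $\operatorname{int}C\ne\emptyset$.*

The next lemma contains the facts about hulls that we need.

**Lemma 1.** *Let $D\ni0$ be closed and convex, and let $r\ge0$.*

1. *Let $h$ be continuous and convex, with $h\le0$ on $D$ and $h\le M$ on $(r+1)\mathbb B$, where $M\ge0$. Then $h\le M\operatorname{dist}(\cdot\mid D)$ on $D^{[r]}$.*
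2. *If $y\in D^{[r]}$ and $\|y'-y\|\le2\operatorname{dist}(y\mid D)$, then $y'\in D^{[3r]}$.*
3. *If $y'\notin D^{[3r]}$, then $\operatorname{dist}(y'\mid D)\le\frac32\operatorname{dist}(y'\mid D^{[r]})$.*

*Proof.* Write $\sigma=\sigma_D\ge0$. Let $y\in D^{[r]}$ and $\delta=\operatorname{dist}(y\mid D)$.

1\. Since $h\le M$ on $D^{[r+1]}$, we may assume that $0<\delta<1$. Put $E=(1-\delta)D+\delta D^{[r+1]}$, and let $\|z\|=1$. If $\sigma(z)\le r$, then
$$\langle z,y\rangle\le\sigma(z)+\delta\le(1-\delta)\sigma(z)+\delta(r+1)=\sigma_E(z).$$
If $\sigma(z)>r$, then (1) gives $\langle z,y\rangle\le\sigma(z)\le\sigma_E(z)$. Hence $y\in\operatorname{cl}E$, and $h\le\delta M$ on this set.

2\. We may assume that $\delta>0$. Separating $D$ from the open ball of radius $\delta$ about $y$ gives a unit functional $z_0$ with $\langle z_0,y\rangle\ge\sigma(z_0)+\delta$. If $y'\notin D^{[3r]}$, there is a unit functional $z$ with $\langle z,y'\rangle>\max\{\sigma(z),3r\}$. Then
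$$\langle z+2z_0,y\rangle\ge\langle z,y'\rangle+2\sigma(z_0)>\max\{\sigma(z+2z_0),\,r\|z+2z_0\|\},$$
which contradicts (1).

3\. By Part 2, $\|y'-y\|>2\delta$. So $\operatorname{dist}(y'\mid D)\le\|y'-y\|+\delta\le\frac32\|y'-y\|$. Take the infimum over $y\in D^{[r]}$. □

## 3. Level sets of systems with a global error bound

The distance functions form a sharp description of any linearly regular collection. Other collections have sharp descriptions as well.

**Example 1.** On $\mathbb R^3$ consider the finite convex semialgebraic functions
$$h_i(t,u,s)=\max_{\lambda\ge1}\big\{(-1)^i\lambda t-u/\lambda-\lambda^2\big\}-s,\qquad i=1,2.$$
The origin is a Slater point. Increasing $s$ by $\max\{h_1,h_2,0\}$ makes any point feasible, so (3) holds with $\alpha=1$.

Let $\mu>1$. At $x_\mu=(0,2\mu^3,-3\mu^2)$ both functions vanish, and $\lambda=\mu$ is the only maximizer. The normal cones of the two level sets are therefore the rays through $(\pm\mu,-1/\mu,-1)$. The vector $(0,-1/\mu,-1)\in N_C(x_\mu)$ has norm at most $\sqrt2$, but its only decomposition along these rays has components of norm at least $\mu/2$. By Theorem 1, the level sets are not linearly regular.

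The main result of this section identifies all collections with a sharp description.

**Theorem 2.** *In any normed space, the following statements are equivalent.*

*(a) The collection $\{C_i\}$ has a sharp description.*

*(b) There is a nondecreasing $w\colon[0,\infty)\to[1,\infty)$ such that, for all $r_1,\dots,r_N\ge0$,*
$$\operatorname{dist}(y\mid C)\le\sum_{i=1}^Nw(r_i)\operatorname{dist}(y\mid C_i)\quad\forall y\in\bigcap_{i=1}^NC_i^{[r_i]}.$$

*(c) For every ordering of the sets, with all quantifiers ranging over $[0,\infty)$,*
$$\forall r_1\ \exists\kappa_1\ \forall r_2\ \exists\kappa_2\ \cdots\ \forall r_{N-1}\ \exists\kappa_{N-1}$$
*such that*
$$\operatorname{dist}(y\mid C)\le\sum_{i=1}^{N-1}\kappa_i\operatorname{dist}(y\mid C_i)\quad\forall y\in C_N\cap\bigcap_{i=1}^{N-1}C_i^{[r_i]}.\tag{5}$$

*Proof.* (a) ⇒ (b). Let $w(r)$ be the larger of $1$ and $\alpha^{-1}\max_i\sup_{(r+1)\mathbb B}h_i$, and apply Part 1 of Lemma 1.

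(b) ⇒ (a). Define
$$h_i(y)=\sup_{t\ge0}\,w(3t+1)\operatorname{dist}\big(y\mid C_i^{[t]}\big).\tag{6}$$
This function is convex and nonnegative, and it vanishes exactly on $C_i$. Only $t<\|y\|$ contributes to the supremum, so $h_i(y)\le w(3\|y\|+1)\|y\|$.

Given $y$, let $r_i$ be the least $r\ge0$ with $y\in C_i^{[r]}$, which exists by (1). Then
$$w(r_i)\operatorname{dist}(y\mid C_i)\le\tfrac32h_i(y).$$
Indeed, if $r_i\le1$, take $t=0$ in (6). If $r_i>1$, take $t=(r_i-1)/3$ and use Part 3 of Lemma 1. Thus (3) holds with $\alpha=2/3$.

(b) ⇒ (c). Take $\kappa_i=w(r_i)$ and $r_N=0$.

(c) ⇒ (b). For each ordering, choose functions $\kappa_i(r_1,\dots,r_i)$ that witness (c). Let $W(r)$ be the maximum of $1$ and all values of these functions at integer arguments not exceeding $\lceil r\rceil$. Then $W$ is finite and nondecreasing. For every index $k$ and all radii $r_i\ge0$,
$$\operatorname{dist}(y\mid C)\le\sum_{i\ne k}W(r_i)\operatorname{dist}(y\mid C_i)\quad\forall y\in C_k\cap\bigcap_{i\ne k}C_i^{[r_i]}.\tag{7}$$
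To see this, round the radii up to integers, and use an ordering in which $C_k$ comes last and the other radii are nondecreasing.

Now let $y\in\bigcap_iC_i^{[r_i]}$ and $d_i=\operatorname{dist}(y\mid C_i)$. Choose $k$ with $d_k$ smallest, and $y'\in C_k$ with $\|y'-y\|\le2d_k$. For every $i$ we have $\operatorname{dist}(y'\mid C_i)\le3d_i$, and $y'\in C_i^{[3r_i]}$ by Part 2 of Lemma 1. Applying (7) to $y'$ gives
$$\operatorname{dist}(y\mid C)\le2d_k+3\sum_{i\ne k}W(3r_i)\,d_i.$$
So (b) holds with $w(r)=3W(3r)$. □

**Corollary 1.** *A collection with a sharp description is hull regular, and hence boundedly linearly regular. A pair of sets has a sharp description if and only if it is hull regular.*

*Proof.* Take equal radii in (b), and note that $r\mathbb B\subset\Omega_r$. For $N=2$, hull regularity gives (c), since $C_2\cap C_1^{[r]}$ and $C_1\cap C_2^{[r]}$ lie in $\Omega_r$. □

Statement (c) involves no quantifier over functions. This has the following consequence.

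**Corollary 2.** *If semialgebraic sets $C_i\subset\mathbb R^n$ have a sharp description, then they have one by semialgebraic functions. For sets given by semialgebraic formulas with rational coefficients, the existence of a sharp description is decidable.*

*Proof.* Statement (c), preceded by a choice of origin in $C$, is a sentence in the first-order theory of the reals. This theory is decidable and admits quantifier elimination by the Tarski–Seidenberg theorem [3]. The second assertion follows.

For the first, fix an ordering. For $0\le j<N$, let $G_j$ be the set of tuples $(r_1,\kappa_1,\dots,r_j,\kappa_j)$ for which the rest of the sentence in (c) is true. This set is semialgebraic, and it is stable under decreasing an $r_i$ or increasing a $\kappa_i$. We show by induction that there is a polynomial $P_j$ with nonnegative coefficients such that
$$(r_1,P_j(r_1),\dots,r_j,P_j(r_j))\in G_j\quad\text{whenever }0\le r_1\le\dots\le r_j.$$
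For $j=0$ this is (c). Given $P_j$ with $j<N-1$, let $Q(R)$ be the infimum of the $\kappa\ge0$ such that
$$(r_1,P_j(r_1+1),\dots,r_j,P_j(r_j+1),R,\kappa)\in G_{j+1}\quad\text{whenever }0\le r_1\le\dots\le r_j\le R.$$
The tuples $(\lceil r_i\rceil,P_j(\lceil r_i\rceil))_{i\le j}$ belong to $G_j$ and are finite in number. By the stability just noted, $Q(R)$ is finite. Being nondecreasing and semialgebraic, $Q$ is bounded by a polynomial [3, Section 2.6]. Choose $P_{j+1}\ge\max\{P_j(\cdot+1),Q+1\}$.

Adding the polynomials $P_{N-1}$ over all orderings gives (7) with a polynomial $W$. Then $w$ is a polynomial, and the functions (6) are semialgebraic. □

We next give finite-dimensional cases in which the criterion simplifies for every $N$. The following construction is used in the proof.

**Lemma 2.** *Let $X=\mathbb R^n$, and let $w\colon[0,\infty)\to[1,\infty)$ be nondecreasing. There is a description by nonnegative functions such that $\lambda e\in\partial h_i(x)$ whenever $x\in C_i$, $e\in N_{C_i}(x)$, $\|e\|=1$, and $0\le\lambda\le w(\langle e,x\rangle)$. It is sharp if*
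$$\tfrac12\mathbb B\cap N_C(x)\subset\sum_i\partial h_i(x)\quad\forall x\in C.\tag{8}$$

*Proof.* Let $h_i$ be the supremum of $0$ and the affine functions $y\mapsto w(\langle e,x\rangle)\langle e,y-x\rangle$ over all such pairs $(x,e)$. A term is positive at $y$ only if $0\le\langle e,x\rangle<\|y\|$. Hence $\operatorname{dist}(y\mid C_i)\le h_i(y)\le w(\|y\|)\|y\|$. Also $h_i=0$ on $C_i$, which gives the stated subgradients.

If $y\notin C$ has projection $x$ on $C$, apply (8) to $(y-x)/(2\|y-x\|)$. This gives (3) with $\alpha=1/2$. □

A closed convex set in $\mathbb R^n$ is *continuous* if its support function is continuous on the unit sphere as a map into $\mathbb R\cup\{+\infty\}$. Gale and Klee [5] showed that these are the sets without boundary rays or asymptotes.

**Theorem 3.** *Let $X=\mathbb R^n$.*

1. *If every $C_i$ is continuous, a sharp description exists if and only if $\{C_i\}$ is boundedly linearly regular.*
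2. *If $n\le2$, the existence of a sharp description is equivalent to each of the three properties in Definition 1.*
3. *If $n=3$, a sharp description exists if and only if $\{C_i\}$ is hull regular.*

*Proof.* By Corollary 1 we may assume bounded linear regularity throughout. Let $\kappa(\cdot)\ge1$ be the function in Theorem 1.

1\. For $t\ge0$, the unit vectors $e$ with $\sigma_{C_i}(e)\le t$ form a compact subset of $\operatorname{int}\operatorname{dom}\sigma_{C_i}$. The subdifferential $\partial\sigma_{C_i}$ is bounded on such a set [11, Theorem 24.7]. If $e\in N_{C_i}(x)$, then $x\in\partial\sigma_{C_i}(e)$ and $\sigma_{C_i}(e)=\langle e,x\rangle$. So there is a nondecreasing function $R$ with $\|x\|\le R(\langle e,x\rangle)$ for all $i$ and all unit $e\in N_{C_i}(x)$. Apply Lemma 2 with $w=\kappa\circ R$. Then (4) implies (8).

For Parts 2 and 3 we make a reduction. There is an $R_0>0$ such that
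$$0\le\langle z,x\rangle\le\tfrac12\|z\|\|x\|\quad\text{whenever }x\in C,\ \|x\|>R_0,\ z\in N_C(x).\tag{9}$$
Indeed, if $x_k\in C$, $\|x_k\|\to\infty$, and $x_k/\|x_k\|\to d$, then $d$ is a recession direction of $C$. Unit normals $z_k$ at $x_k$ satisfy $\langle z_k,d\rangle\le0$, and so $\langle z_k,x_k\rangle/\|x_k\|\to0$.

Fix $x$ as in (9), and write $K=N_C(x)$ and $K_i=N_{C_i}(x)$, so that $K=\sum_iK_i$. For $z\in\mathbb B\cap K$, every $z'\in K\cap(z+\mathbb Rx)$ satisfies $\|z'\|\le1+\frac12\|z'\|$ by (9). Thus $z$ lies on a segment whose endpoints are boundary points of $K$ of norm at most $2$. Consequently:

(∗) *A convex set that contains $0$ and all unit vectors in $\operatorname{bdry}K$ contains $\frac12\mathbb B\cap K$.*

Let $z\in\operatorname{bdry}K$ be a unit vector, and let $P$ be a hyperplane through $0$ that supports $K$ at $z$. In every decomposition $z=\sum_iz_i$ with $z_i\in K_i$, all the $z_i$ lie in $P$.

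2\. Here $\dim P\le1$, so $z$ belongs to some $K_i$. By (∗), inclusion (4) holds with the constant $\max\{2,\kappa(R_0)\}$. The collection is therefore linearly regular, which implies the other properties.

3\. Assume hull regularity, and let $\kappa_r\ge1$ be the least constant in (2) on $\Omega_r$. Put $M(t)=(t+1)\kappa_{t+1}$. We claim that, for each $t\ge0$, the vector $z$ has a decomposition $z=\sum_iz_i$ with $z_i\in K_i$ such that
$$\langle z_i,x\rangle\le t\|z_i\|\ \Longrightarrow\ \|z_i\|\le M(t).\tag{10}$$
With $r=t+1$ we have
$$\operatorname{dist}(\cdot\mid C)\le\sum_i\Big(\kappa_r\operatorname{dist}(\cdot\mid C_i)+\psi_{C_i^{[r]}}\Big).$$
Both sides vanish at $x$, so $z$ is a subgradient of the right side there. All summands are finite near $0$. The sum rule [11, Theorem 23.8] therefore gives $z=\sum_iz_i$ with $z_i=a_i+b_i$, where $a_i\in\kappa_r\mathbb B\cap K_i$ and $b_i\in N_{C_i^{[r]}}(x)\subset K_i$. Since $\langle a_i,x\rangle\ge0$ and $\langle b_i,x\rangle\ge r\|b_i\|$, we obtain $\langle z_i,x\rangle\ge r(\|z_i\|-\kappa_r)$. This implies (10).

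Apply Lemma 2 with $w(t)=\kappa(R_0)+NM(t)$. At points of $C\cap R_0\mathbb B$, (8) follows from (4). By (∗), it remains to show that $z\in\sum_i\partial h_i(x)$.

This is clear if $z$ belongs to some $K_i$. Otherwise put $F=\bigcup_i(K_i\cap P)$, and consider the maximal open arc of the unit circle of the plane $P$ that contains $z$ and misses $F$. Its length is less than $\pi$, because $z\in\operatorname{co}F$. Its endpoints $e,e'$ belong to cones $K_i$ with different indices, and $z=\lambda e+\lambda'e'$ with $\lambda,\lambda'>0$. By symmetry, it suffices to prove that $\lambda\le w(t)$ for $t=\langle e,x\rangle$.

If $\langle e,e'\rangle\ge0$, then $\lambda\le1$. If $\langle e,e'\rangle<0$, take the decomposition in (10) and write $z_i=\alpha_ie+\beta_ie'$. Whenever $\alpha_i>0$ we have $\beta_i\le0$, since $z_i\in F$. For such $i$,
$$\alpha_i\le\langle z_i,e\rangle\le\|z_i\|\qquad\text{and}\qquad\langle z_i,x\rangle\le\alpha_it\le t\|z_i\|.$$
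Hence $\alpha_i\le M(t)$ for every $i$, and $\lambda=\sum_i\alpha_i\le NM(t)$. □

*Remark 1.* By Part 1, for continuous level sets a global error bound implies nothing about the sets beyond the bounded linear regularity found in [4, Theorem 14]. Such sets need not be linearly regular. For instance, intersect both sets of Example 1 with $\{u\ge|t|^{4/3}+|s|^{4/3}-1\}$. This changes nothing near $0$, or near $x_\mu$ for large $\mu$. The new sets are continuous, since on the unit sphere their support functions are finite exactly on an open hemisphere.

## 4. Lower bounds

We now show that the alternation in Theorem 2(c) is unavoidable in dimension four. We construct countably many normals to $C$, each of which can be generated in $N-1$ ways. The $i$-th way requires a slope of about $m_i$ from $h_i$ at a hyperplane whose distance from the origin is about $l_i$.

Put $p=N-1$. List all tuples of positive integers $l_1<m_1<\dots<l_p<m_p$ as
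$$\nu^j=(l_1^j,m_1^j,\dots,l_p^j,m_p^j),\qquad j\in\mathbb N.$$
The superscript $j$ is omitted when it is clear from the context.

**Definition 3.** *A set $A\subset\mathbb N$ is dominated if there is a function $w\colon\mathbb N\to[1,\infty)$ such that every $j\in A$ satisfies $m_i^j\le w(l_i^j)$ for some $i\le p$.*

We may take $w$ nondecreasing. The set $\mathbb N$ is not dominated, because the entries of a tuple can be chosen successively with $m_i>w(l_i)$.

Choose numbers $S_j\ge j\,(m_p^j)^2$ with $S_{j+1}\ge2S_j$. On $\mathbb R^4$, with coordinates $(a,b,u,v)$, let the $j$-th *block* consist of the affine functions
$$\begin{aligned}
\varphi_j&=u-2^{-j}v-S_j,\\
f_{j1}&=-b+\frac{l_1}{S_j}\varphi_j,&\qquad f_{ji}&=a-\frac{m_1}{m_i}b+\frac{l_i}{S_j}\varphi_j\quad(2\le i\le p),\\
g_j&=b+\frac{\varphi_j}{m_1},&g_j'&=-a+\frac{\varphi_j}{m_p}.
\end{aligned}$$
Their gradients have norms between $1$ and $2$. At the origin, $f_{ji}=-l_i^j$, while $g_j$, $g_j'$, and $\varphi_j$ are at most $-j$. Moreover,
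$$f_{j1}+g_j=\gamma_{j1}\varphi_j,\qquad f_{ji}+\frac{m_1}{m_i}g_j+g_j'=\gamma_{ji}\varphi_j\quad(2\le i\le p),\tag{11}$$
where $\gamma_{j1}=l_1/S_j+1/m_1$ and $\gamma_{ji}=l_i/S_j+1/m_i+1/m_p$. In all cases
$$1/m_i\le\gamma_{ji}\le3/m_i.\tag{12}$$
For $A\subset\mathbb N$ define
$$\begin{aligned}
C_i&=\{f_{ji}\le0\ \ \forall j\},\qquad i=1,\dots,p,\\
C_N&=\{g_j\le0,\ g_j'\le0\ \ \forall j\}\cap\{\varphi_j\le0\ \ \forall j\notin A\}.
\end{aligned}\tag{13}$$
By (11), the intersection $C$ does not depend on $A$. It contains $\frac12\mathbb B$.

When $N=2$, the coordinate $a$ and the functions $g_j'$ may be deleted from the construction and from the proofs below. This gives a pair in $\mathbb R^3$ with the same properties.

**Lemma 3.** *If $\varepsilon\ge0$ and every function in every block is at most $\varepsilon$ at $y$, then $\operatorname{dist}(y\mid C)\le4\varepsilon$.*

*Proof.* Decrease $u$ by $\varepsilon$. No function increases, and now every $\varphi_j\le0$.

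The inequalities $f_{j1}\le0$ and $g_j\le0$ confine $b$ to intervals that contain $0$. Move $b$ toward $0$ by $\varepsilon$, stopping if it reaches $0$. These inequalities now hold, and the other functions are at most $2\varepsilon$.

For $i\ge2$, the inequality $f_{ji}\le0$ bounds $a$ from above by
$$\frac{m_1}{m_i}b-\frac{l_i}{S_j}\varphi_j\ \ge\ \frac{l_1-l_i}{S_j}\varphi_j\ \ge\ 0.$$
The inequality $g_j'\le0$ bounds $a$ from below by $\varphi_j/m_p\le0$. Moving $a$ toward $0$ by $2\varepsilon$, again stopping at $0$, produces a point of $C$. □

**Proposition 1.** *The collection (13) has a sharp description if and only if $A$ is dominated. If $N\ge3$, it is hull regular for every $A$.*

*Proof.* Suppose that $A$ is dominated by a nondecreasing $w$. For $i\le p$, put $h_i=\sup_jw(l_i^j)(f_{ji})_+$. Let $h_N$ be the supremum of all the functions $m_p^j(g_j)_+$ and $m_p^j(g_j')_+$, together with $(\varphi_j)_+$ for $j\notin A$. On $r\mathbb B$, only terms with $l_i^j<2r$ contribute to $h_i$, and only terms with $j<2r$ contribute to $h_N$. So these functions are finite and form a description.

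Let $\varepsilon=\max_ih_i(y)$. At $y$, all $f_{ji}$, $g_j$, and $g_j'$ are at most $\varepsilon$, and so is $\varphi_j$ for $j\notin A$. For $j\in A$, choose $i$ with $m_i\le w(l_i)$. By (11),
$$\gamma_{ji}\varphi_j(y)\le\varepsilon/m_i+2\varepsilon/m_p\le3\varepsilon/m_i,$$
so $\varphi_j(y)\le3\varepsilon$ by (12). Lemma 3 gives $\operatorname{dist}(y\mid C)\le12\varepsilon$, and the description is sharp.

For the converse we first isolate each block. The numbers $\tau_0=0$ and $\tau_k=2^{k+1}(S_{k+1}-S_k)$, $k\ge1$, increase strictly, and
$$\varphi_k-\varphi_{k+1}=2^{-k-1}(\tau_k-v).$$
Choose $x_j=(0,0,u_j,v_j)$ with $\tau_{j-1}<v_j<\tau_j$ and $\varphi_j(x_j)=0$. Then $\varphi_k(x_j)<0$ for $k\ne j$. For such $k$, every function in block $k$ is at most $\varphi_k(x_j)/S_k$ at $x_j$, and these negative numbers tend to $-1$. Since the gradients are uniformly bounded, all functions outside block $j$ are negative on a common neighborhood of $x_j$.

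Let $j\in A$, and for small $\delta>0$ put
$$y=x_j+\delta\,(1/m_p,\,-1/m_1,\,1,\,0).$$
Then $\varphi_j(y)=\delta$ and $g_j(y)=g_j'(y)=0$. Hence $y\in C_N$ and $\operatorname{dist}(y\mid C)\ge\delta/2$. For $i\le p$, the set $C_i$ coincides with $\{f_{ji}\le0\}$ near $x_j$. So, by (11) and (12),
$$\operatorname{dist}(y\mid C_i)\le f_{ji}(y)=\gamma_{ji}\delta\le3\delta/m_i.$$

Let $q=(l_i+1)\nabla f_{ji}/\|\nabla f_{ji}\|$, so that $f_{ji}(q)\ge1$, and let $\theta=f_{ji}(y)/f_{ji}(q)$. The point $c=(y-\theta q)/(1-\theta)$ satisfies $f_{ji}(c)=0$ and tends to $x_j$ as $\delta\downarrow0$. Thus, for small $\delta$, we have $c\in C_i$ and
$$y=(1-\theta)c+\theta q\in C_i^{[l_i+1]}.$$
If a sharp description exists, Theorem 2(b) now yields
$$\frac12\le\sum_{i=1}^p\frac{3\,w(l_i+1)}{m_i}.$$
So $m_i\le6p\,w(l_i+1)$ for some $i$. Since $w$ does not depend on $j$, the set $A$ is dominated.

Finally, let $N\ge3$, $y\in\Omega_r$, and $\rho=\max_i\operatorname{dist}(y\mid C_i)$. Each affine function used in (13) is at most $2\rho$ at $y$. If its value at the origin is at most $-2r$, then it is nonpositive on $r\mathbb B$, and hence at $y$. We estimate $\varphi_j(y)$ by (11) and (12) in three cases.

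- If $j<2r$, then $\varphi_j(y)\le4m_1^j\rho$.
- If $j\ge2r$ and $l_2^j\ge2r$, then $f_{j2}$, $g_j$, and $g_j'$ are nonpositive at $y$, so $\varphi_j(y)\le0$.
- If $j\ge2r$ and $l_2^j<2r$, then $g_j(y)\le0$ and $m_1^j<2r$, so $\varphi_j(y)\le4r\rho$.

The first case involves finitely many $j$. Lemma 3 therefore gives (2) on $\Omega_r$. □

Replacing each $C_i$ by $C_i\times Y$, for a normed space $Y$, does not affect the existence of a sharp description. Indeed, the functions can be restricted, or extended so as not to depend on the second variable. Hull regularity is preserved too, since $(C_i\times Y)^{[r]}\subset C_i^{[r]}\times Y$.

**Theorem 4.** *Let $X$ be a normed space and $N\ge2$. Every hull regular collection of $N$ sets in $X$ has a sharp description if and only if $N=2$ or $\dim X\le3$.*

*Proof.* Sufficiency is contained in Corollary 1 and Theorem 3. If $N\ge3$ and $\dim X\ge4$, then $X$ is isomorphic to $\mathbb R^4\times Y$ for some $Y$. Apply Proposition 1 with $A=\mathbb N$. □

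*Remark 2.* None of the implications

linear regularity ⇒ existence of a sharp description ⇒ hull regularity ⇒ bounded linear regularity

can be reversed, even when $\operatorname{int}C\ne\emptyset$. For the first two, see Example 1 and Theorem 4. For the last, take $N=2$ and $A=\mathbb N$ in (13), and use Corollary 1.

To exclude other simplifications of Theorem 2(c), we use the Borel hierarchy [7]. The class $\mathbf\Pi^0_1$ consists of the closed sets, $\mathbf\Sigma^0_{k+1}$ of the countable unions of $\mathbf\Pi^0_k$ sets, and $\mathbf\Pi^0_{k+1}$ of their complements. A $\mathbf\Pi^0_k$ set is *complete* if every $\mathbf\Pi^0_k$ subset of a zero-dimensional Polish space is a continuous preimage of it. A complete set is not in $\mathbf\Sigma^0_k$, and so lies in no lower class [7, Section 22].

Let $\mathcal K_n$ be the space of closed convex subsets of $\mathbb R^n$ that contain $0$, with Painlevé–Kuratowski convergence. It is compact and metrizable, and convergence in it is pointwise convergence of distance functions [12, Chapter 4]. Let $\mathcal E_{n,N}\subset\mathcal K_n^N$ be the set of collections that have a sharp description.

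**Theorem 5.** *Let $N\ge2$. The set $\mathcal E_{n,N}$ is $\mathbf\Pi^0_{2N-1}$-complete if $n\ge4$, and $\mathbf\Pi^0_3$-complete if $n=3$. The reductions need only collections in which $N-1$ of the sets are fixed and the intersection is a fixed set with nonempty interior.*

*Proof.* We first show that, for fixed $r_i>0$ and $\kappa_i$, condition (5) defines a closed subset of $\mathcal K_n^N$. Let collections $(C_{i,k})_i$ satisfy (5) and converge to $(C_i)_i$. Let $y\in C_N\cap\bigcap_{i<N}C_i^{[r_i]}$ and $0<\theta<1$, and choose $y_k\in C_{N,k}$ with $y_k\to\theta y$.

For $i<N$, the point $\theta y$ is interior to $C_i^{[r_i]}$, and this set is contained in the inner limit of the sets $C_{i,k}^{[r_i]}$. A compact subset of the interior of the inner limit of convex sets lies in all but finitely many of them [12, Proposition 4.15]. Hence $y_k\in C_{i,k}^{[r_i]}$ for large $k$. The projections of $y_k$ on $\bigcap_iC_{i,k}$ are bounded, and their cluster points lie in $C$. Therefore
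$$\operatorname{dist}(\theta y\mid C)\le\liminf_k\operatorname{dist}\Big(y_k\,\Big|\,\bigcap_iC_{i,k}\Big)\le\sum_{i<N}\kappa_i\operatorname{dist}(\theta y\mid C_i).$$
Letting $\theta\uparrow1$ proves closedness.

By monotonicity, the quantifiers in Theorem 2(c) may be restricted to $\mathbb N$. Each of the $N-1$ pairs raises the class by two levels, and there are finitely many orderings. So $\mathcal E_{n,N}\in\mathbf\Pi^0_{2N-1}$. The same argument, with $y_k=\theta y$, shows that (2) on $\Omega_r$ is a closed condition for fixed $r$ and $\kappa$. Theorem 3 then gives $\mathcal E_{3,N}\in\mathbf\Pi^0_3$.

For the lower bound, note that in (13) the set $C_N\cap r\mathbb B$ depends only on $A\cap[1,2r]$. The same is true of $\operatorname{dist}(\cdot\mid C_N)$ on $r\mathbb B$, because $0\in C_N$. Thus (13) is a continuous map from the Cantor space $2^{\mathbb N}$ into $\mathcal K_4^N$. By Proposition 1, the preimage of $\mathcal E_{4,N}$ is the family of dominated sets. Since $2p+1=2N-1$, Lemma 4 in the Appendix gives completeness.

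For $n>4$, multiply the sets by $\mathbb R^{n-4}$. For $n=3$, use the three-dimensional pair together with $N-2$ copies of $\mathbb R^3$. □

*Remark 3.* For $n\ge4$, no criterion obtained from closed conditions by fewer than $2N-2$ alternating blocks of countable quantifiers can therefore replace Theorem 2(c). The closedness argument also places linear regularity in $\mathbf\Sigma^0_2$ and bounded linear regularity in $\mathbf\Pi^0_3$, for all $n$ and $N$.

## A. Dominated sets

The following lemma is a variant of the classical examples in [7, Section 23].

**Lemma 4.** *Let $p\ge1$, and let $P$ be a $\mathbf\Pi^0_{2p+1}$ subset of a zero-dimensional Polish space $Z$. There is a continuous map $\xi\mapsto A(\xi)$ from $Z$ to $2^{\mathbb N}$ such that $\xi\in P$ if and only if $A(\xi)$ is dominated.*

*Proof.* Identify $j$ with $\nu^j$, and write $\forall^\infty$ for "for all sufficiently large". We first show that $A$ is dominated if and only if
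$$\forall l_1>0\ \forall^\infty m_1\ \forall l_2>m_1\ \forall^\infty m_2\ \cdots\ \forall l_p>m_{p-1}\ \forall^\infty m_p:\quad(l_1,m_1,\dots,l_p,m_p)\notin A.\tag{14}$$
If $w$ dominates $A$, the thresholds $w(l_i)$ verify (14).

Conversely, assume (14). Call a prefix $(l_1,m_1,\dots,l_k,m_k)$ good if the rest of (14) is true for it. In particular, the empty prefix is good. For each $l$ there are only finitely many good prefixes with $k<p$ and all entries below $l$. Choose $w(l)\ge l$ so that each of them stays good when $(l,m)$ is appended with $m>w(l)$. By induction, a tuple with $m_i>w(l_i)$ for all $i$ is good, and so it is not in $A$. Thus $w$ dominates $A$.

We now prove the following by induction on $p$. For each integer $t\ge0$ there are clopen sets $U_\nu\subset Z$, indexed by the increasing tuples $\nu$ with $l_1>t$, such that
$$\xi\in P\iff\forall l_1>t\ \forall^\infty m_1\ \cdots\ \forall l_p>m_{p-1}\ \forall^\infty m_p:\quad\xi\notin U_\nu.$$
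Write $P=\bigcap_{l>t}Q_l$ with $Q_l\in\mathbf\Sigma^0_{2p}$.

Let $p=1$. Every $\mathbf\Sigma^0_2$ subset of $Z$ is a continuous preimage of the set of eventually zero binary sequences [7, Section 23.A]. So there are clopen sets $U_{(l,m)}$, $m>l$, such that $\xi\in Q_l$ exactly when $\xi\notin U_{(l,m)}$ for all large $m$.

Let $p>1$. Write $Q_l$ as an increasing union of $\mathbf\Pi^0_{2p-1}$ sets $P_{l,m}$, $m>l$. Then $\xi\in Q_l$ exactly when $\xi\in P_{l,m}$ for all large $m$. Apply the induction hypothesis to each $P_{l,m}$ with $t=m$.

Finally, take $t=0$ and $A(\xi)=\{\nu\mid\xi\in U_\nu\}$. This map is continuous because the sets $U_\nu$ are clopen, and (14) gives the conclusion. □
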